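# Ordinal Embedding Is Hard Even with All Comparisons and Extra Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding learns a Euclidean representation of $n$ items from comparisons of their distances. We study its complexity when every comparison is given, none is noisy, and the items truly lie in the plane. We prove that finding a consistent representation in any constant dimension is NP-hard. Under the Exponential Time Hypothesis, no polynomial-time algorithm finds one in $n^{o(1)}$ dimensions. This holds for a full ranking of the distances and for a full set of triplets. For triplets, it holds even if an $n^{-\delta}$ fraction may be violated, for any fixed $\delta>0$. In particular, minimizing the number of violated triplets on complete instances has no polynomial-time multiplicative approximation in any fixed dimension $k\ge2$, unless P = NP.

## 1 INTRODUCTION

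This paper is about learning representations from statements of the form "$a$ is closer to $b$ than to $c$". The task is called *ordinal embedding*, or non-metric multidimensional scaling (Shepard, 1962; Kruskal, 1964). It is a standard way to learn from human similarity judgments and from contrastive data (Agarwal et al., 2007; Tamuz et al., 2011).

An arbitrary set of comparisons can encode hard problems, so it is natural to ask what happens when *all* comparisons are available. For related tasks, complete data leads to approximation schemes. Examples are ranking from pairs (Kenyon-Mathieu and Schudy, 2007), ranking from betweenness constraints (Karpinski and Schudy, 2011), and fitting numerical distances in fixed dimension with the fewest disagreements (Fan, 2026). Complete ordinal data also nearly determines a densely sampled configuration (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017). Does complete data make ordinal embedding tractable, perhaps with the help of extra dimensions?

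A negative answer has to overcome two difficulties. First, a reduction must write down every comparison of a configuration that it cannot compute. Second, comparisons do not determine lengths: in high dimension, every ranking of the distances is realized by a nearly regular simplex.

We handle the first difficulty by storing the unknown information in tiny rotations that change no comparison. We handle the second with a planar point set in which comparisons do measure lengths, in every embedding of limited dimension.

**Our Contributions.** We consider inputs consisting of all triplets, or of the ranking of all distances, of $n$ points in the plane. We show that no polynomial-time algorithm finds a consistent embedding

1. in any constant dimension, unless P = NP;
2. in dimension $2^{(\log n)^{1-\delta}}$, unless NP has quasi-polynomial algorithms;
3. in dimension $n^{o(1)}$, unless the Exponential Time Hypothesis (ETH) fails.

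For triplets, the same is true of embeddings with fewer than $n^{3-\delta}$ violations.

The plane is the exact threshold. On the line, the item farthest from any given item is an endpoint. Its comparisons reveal the left-to-right order, and what remains is a linear program.

**Previous Work.** Every ranking can be realized in $n-1$ dimensions, and some need $\Omega(n)$ (Bilu and Linial, 2005); see Chatziafratis and Indyk (2024) for triplets. Fan et al. (2020) gave an algorithm for complete triplet instances on the line that violates an $O(\epsilon^{1/8})$ fraction when the optimum violates an $\epsilon$ fraction.

The closest hardness results concern partial data. Arvanitakis et al. (2026) proved inapproximability for general sets of triplets by a reduction from maximum acyclic subgraph. Peters (2017) proved that recognizing Euclidean preferences in a fixed dimension $k\ge2$ is $\exists\mathbb R$-complete. There, only voter-to-candidate distances are compared, and no extra dimensions are allowed. We are not aware of an earlier hardness result for complete data.

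Section 3 combines known ideas:

- hardness of graph realization (Saxe, 1979);
- braced parallelograms (Kapovich and Millson, 2002);
- the principle that low-rank moment matrices come from true solutions (Curto and Fialkow, 1996; see also Khot and Saket, 2014).

Related rank gaps for matrix completion appear in Hardt et al. (2014) and Chawin and Haviv (2025). Section 4 uses coning from rigidity theory (Whiteley, 1983) and unknowns with tiny ranges, as in Abrahamsen and Miltzow (2019). Lemma 7 uses a finite version of additive conjoint measurement (Luce and Tukey, 1964). Our main new ingredients are Theorem 8 and the reductions of Section 6.

**Organization.** Section 2 gives the definitions. Section 3 encodes a formula as a graph with edge lengths, and Section 4 hides this graph in a nearly collinear configuration. Section 5 measures lengths with comparisons. Section 6 proves the hardness results.

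## 2 PRELIMINARIES

A map $f$ from items to $\mathbb R^K$ *satisfies* the comparison $ab<cd$ if $\|f(a)-f(b)\|<\|f(c)-f(d)\|$. Otherwise it *violates* it. A *triplet* is a comparison $ab<ac$ on three distinct items, and $a$ is its *anchor*.

**Definition 1 (Complete instances).** A *ranking instance* is a strict total order on all pairs of items. A *triplet instance* contains exactly one of $ab<ac$ and $ac<ab$ for all distinct $a,b,c$. An *embedding* of an instance is a map that satisfies all its comparisons. An instance is *planar* if it has an embedding in $\mathbb R^2$.

**Problem 2 (Gap ordinal embedding).** Fix $\delta\in(0,1)$ and a function $K=K(n)\ge2$, where $n$ is the number of items.

- (a) Distinguish planar ranking instances from those with no embedding in $\mathbb R^K$.
- (b) Distinguish planar triplet instances from those in which every map to $\mathbb R^K$ violates at least $n^{3-\delta}$ triplets.

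ETH states that, for some $s>0$, 3-SAT on $N$ variables has no $O(2^{sN})$-time algorithm (Impagliazzo and Paturi, 2001).

Until Theorem 11, fix a 3-CNF formula $\Phi$ on $N$ variables and an integer $2\le d\le N-3$. Let $K=2^d-1$. Let $L$ be the number of partial assignments that set at most $d+3$ variables, so that $L\ge2^d$.

We write $|pq|$ for distance in the plane, and $D(p,q)=\|f(p)-f(q)\|^2$. Constants in $O(\cdot)$ are absolute. We will use the fact that a symmetric, strictly diagonally dominant matrix with positive diagonal is positive definite.

Our algorithms compute only algebraic numbers of bounded degree and polynomial bit length. These can be compared exactly in polynomial time, and unequal ones differ by at least $2^{-\mathrm{poly}(L)}$.

## 3 A GRAPH WITH A DIMENSION GAP

Let $G=(V,E)$ have edge lengths $\lambda_{uv}$. An *$\epsilon$-realization* of $G$ is a map $h$ to a Euclidean space with $\big|\|h_u-h_v\|-\lambda_{uv}\big|\le\epsilon$ for all $uv\in E$. It is *exact* if $\epsilon=0$.

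**Theorem 3.** In time $L^{O(1)}$ one can construct a bipartite graph $G$ with lengths in $\{0,\frac12,1,2\}$ and a number $\epsilon=L^{-O(1)}$ such that:

- (i) if $\Phi$ is satisfiable, then $G$ has an exact realization in $[-3,3]\subset\mathbb R$;
- (ii) if $G$ has an $\epsilon$-realization in $\mathbb R^K$, then $\Phi$ is satisfiable.

*Proof.* We first ignore bipartiteness. Take a vertex $*$. For every partial assignment $\pi$ of at most $d+3$ variables, take a vertex $y_\pi$ joined to $*$ with length 1. If $\pi$ falsifies a clause, join $y_\pi$ to $y_\varnothing$ with length 2.

Two partial assignments *conflict* if they disagree on some variable. For each conflicting pair $\pi,\pi'$, add vertices $p_c$ for $c\in\{0,\frac12,1\}^3$, with the following edges.

- Join $p_c$ to $p_{c'}$ with length $\|c-c'\|$ whenever $c$ and $c'$ differ in exactly one coordinate.
- Join $p_{000},p_{100},p_{010},p_{001}$ to $*,y_\pi,y_{\pi'},y_\varnothing$, respectively, with length 0.
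- Join $p_{111}$ to $*$ with length 1.
- If $\pi,\pi'$ are the two extensions of some $\pi_0$ by one variable, join $p_{111}$ to $y_{\pi_0}$ with length 0.

For (i), fix a satisfying assignment and put $*$ at 0. Put $y_\pi$ at $1$ if the assignment extends $\pi$, and at $-1$ otherwise. Put $p_c$ at $c_1y_\pi+c_2y_{\pi'}+c_3$. Two conflicting assignments are never both at 1, so all lengths are correct.

For (ii), identify vertices with their images and translate $*$ to 0. Let $\theta=\epsilon^{1/4}$, and write $\approx$ for equality up to $O(\theta)$.

Consider an axis-parallel line of a grid, with ends $p,q$ and middle vertex $z$. Then
$$\Big\|z-\frac{p+q}2\Big\|^2=\frac{\|z-p\|^2+\|z-q\|^2}2-\frac{\|p-q\|^2}4=O(\epsilon).$$
Let $u,u'$ be the vectors of two opposite sides of a face of the grid, equally oriented. The edge between the middle vertices of the other two sides shows that $\|u+u'\|\ge2-O(\sqrt\epsilon)$. The parallelogram law gives $u\approx u'$. Therefore $p_{111}\approx y_\pi+y_{\pi'}+y_\varnothing$.

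Let $v_\pi=(y_\pi+y_\varnothing)/2$, and call $\mu(\pi)=\|v_\pi\|^2$ the *mass* of $\pi$. Whenever $\|y\|\approx1$, the vector $v=(y+y_\varnothing)/2$ satisfies $\|v\|^2\approx\langle v,y_\varnothing\rangle$. Apply this to $y_\pi$, $y_{\pi'}$ and $p_{111}$, whose vectors $v$ are $v_\pi$, $v_{\pi'}$ and approximately $v_\pi+v_{\pi'}$. Subtracting gives
$$\langle v_\pi,v_{\pi'}\rangle\approx0\qquad\text{for conflicting }\pi,\pi'.\tag{1}$$
If $\pi,\pi'$ are the two extensions of $\pi_0$, then $v_{\pi_0}\approx v_\pi+v_{\pi'}$, and so
$$\mu(\pi_0)\approx\mu(\pi)+\mu(\pi').\tag{2}$$
Also $\mu(\varnothing)\approx1$, and $\mu(\pi)\approx0$ if $\pi$ falsifies a clause. Choose $\theta$ to be a sufficiently small constant times $16^{-d}$.

Suppose that $\Phi$ is unsatisfiable. Let $\pi$ set $j<d$ variables and have mass at least $8^{-j}/2$. We claim that some free variable gives two extensions of $\pi$, each of mass at least $\mu(\pi)/8$.

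If not, give each free variable a value whose opposite extension has mass below $\mu(\pi)/8$. The resulting full assignment falsifies a clause. Extend $\pi$ by the at most three free variables of that clause, one at a time. By (2), setting a variable increases mass by at most $O(\theta)$. Hence, by (2) again, each step loses at most $\mu(\pi)/8+O(\theta)$. We reach a partial assignment that falsifies a clause and has mass at least $5\mu(\pi)/8-O(\theta)$, a contradiction.

Applying the claim recursively yields $2^d$ pairwise conflicting assignments, each of mass at least $8^{-d}/2$. By (1), the Gram matrix of their vectors is strictly diagonally dominant. This is impossible in dimension $K<2^d$.

Finally, replace each vertex $v$ by two vertices $v^-,v^+$ joined with length 0, and each edge $uv$ by $u^-v^+$. The new graph is bipartite and still satisfies (i). An $(\epsilon/2)$-realization of it gives an $\epsilon$-realization of the old graph. ∎

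## 4 HIDING THE GRAPH IN A FAN

Let $V^+$ and $V^-$ be the two sides of $G$. We will choose numbers $r_v\in[1,1.1]$ for $v\in V^+$ and $r_v\in[-1.1,-1]$ for $v\in V^-$. Let $\eta>0$ be small, with $\cos(\eta/2)$ rational. Let $\tau$ be a rational number in $[\eta^4/2,\eta^4]$. Identify the plane with $\mathbb C$.

Given an exact realization $h:V\to[-3,3]$, the *fan* consists of the *apex* $o=0$ and the points $x_v=r_ve^{i\eta h_v}$. Its *bars* are the pairs $ox_v$ for $v\in V$ and $x_ux_v$ for $uv\in E$. Their lengths do not depend on $h$:
$$\ell_{ov}=|r_v|,\qquad \ell_{uv}^2=(r_u-r_v)^2+4r_ur_v\sin^2(\eta\lambda_{uv}/2).$$
These formulas define the bar lengths even if no $h$ exists.

**Lemma 4.** Suppose that $f:\{o\}\cup\{x_v\}_{v\in V}\to\mathbb R^K$ gives each bar of length $\ell$ the length $c(\ell\pm O(\tau))$, for a common $c>0$. Then $G$ has an $O(\eta)$-realization in $\mathbb R^K$.

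*Proof.* Assume $c=1$ and $f(o)=0$. Let $w_v=f(x_v)/r_v$, so that $\|w_v\|^2=1\pm O(\tau)$. Then
$$D(x_u,x_v)=(r_u-r_v)^2+r_ur_v\|w_u-w_v\|^2\pm O(\tau).$$
For $uv\in E$, this gives
$$\|w_u-w_v\|=2\sin(\eta\lambda_{uv}/2)\pm O(\sqrt\tau)=\eta\lambda_{uv}\pm O(\eta^2).$$
The map $v\mapsto w_v/\eta$ is the required realization. ∎

For triplet instances we add two *elbows* $z_{uv},z_{vu}$ for each edge $uv$. The elbow $z_{uv}$ satisfies
$$|z_{uv}x_v|=\ell_{uv}\pm\tau,\qquad |z_{uv}o|=\ell_{uv}\pm2\tau,$$
with sign $+$ if $v\in V^+$ and sign $-$ if $v\in V^-$. It lies in the upper half-plane when $h_v=0$, and it rotates about $o$ together with $x_v$.

For every $h$, each point is within $O(\eta)$ of its *flat position*. The flat positions are
$$o=(0,0),\qquad x_v=(r_v,0),\qquad z_{uv}=\Big(\frac{r_v}2,\,Y_{uv}\Big),\quad\text{where } Y_{uv}=\sqrt{(r_u-\tfrac12r_v)(r_u-\tfrac32r_v)}.$$

Call a triple with anchor $a$, written $(a;b,c)$, *exceptional* if, up to swapping $b$ and $c$, it is one of
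$$(x_v;\,x_u,z_{uv}),\qquad(z_{uv};\,x_v,o),\qquad(o;\,z_{uv},z_{vu}).$$
In an exceptional triple, the true lengths $|ab|$ and $|ac|$ are unequal and independent of $h$.

**Lemma 5.** In time $L^{O(1)}$ one can choose the $r_v$ and a rational $g=L^{-O(1)}$, with $0<g\le1/10$, such that in flat position:

- (i) any two points are at distance at least $g$;
- (ii) the lengths of distinct pairs from $\{o\}\cup\{x_v\}_{v\in V}$ differ by at least $g$;
- (iii) $\big||ab|-|ac|\big|\ge g$ for every non-exceptional triple.

*Proof.* Regard the $r_v$ as variables, and set $r_o=0$ and $x_o=o$. The linear forms under the square roots are pairwise non-proportional. Hence the products of distinct $Y_{uv}$ are linearly independent over $\mathbb Q(r)$, and changing the signs of the $Y_{uv}$ gives field automorphisms.

We first check that the relevant squared lengths, and differences of squared lengths, are not identically zero. This is clear for (i) and (ii).

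For (iii), the squared distance between two elbows contains a term $-2Y_{uv}Y_{u'v'}$, which identifies the pair. The remaining squared distances are
$$|x_kx_l|^2=(r_k-r_l)^2,\qquad |x_kz_{uv}|^2=(r_u-r_v)^2+r_k(r_k-r_v).$$
With anchor $z_{uv}$, the only coincidence is between $k=o$ and $k=v$. With anchor $o$, it is between $z_{uv}$ and $z_{vu}$. With anchor $x_k$ for $k\ne o$, there are three cases for the second form.

- If $k\notin\{u,v\}$, it has three variables and determines $(u,v)$.
- If $k=u$, it is $(r_k-r_v)(2r_k-r_v)$, which is not a square and determines $v$.
- If $k=v$, it equals $|x_vx_u|^2$.

So all coincidences are exceptional.

Multiply each of these nonzero expressions by its at most seven sign conjugates. After clearing constant denominators, we obtain $L^{O(1)}$ nonzero integer polynomials of bounded degree.

Choose the $r_v$ one at a time among the multiples of $1/q$, keeping every polynomial nonzero. Each polynomial excludes $O(1)$ values per step, so some $q=L^{O(1)}$ suffices. At the end, each polynomial has absolute value at least $q^{-O(1)}$. All conjugates and all distances are bounded by constants, so the lemma follows. ∎

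## 5 MEASURING LENGTHS WITH COMPARISONS

We now build a planar point set, called a *ladder*, whose embeddings in $\mathbb R^K$ must preserve prescribed ratios of lengths. Its parameters are an integer $S$ and a finite set $\Lambda\subset[\frac12,11]$.

Let $M=2^m$, where $m=O(\log(K/\tau))$ is large enough that $m/M$ is below a sufficiently small constant times $\tau/K$. Let
$$J=1+4(K+1)^2m,\qquad T=\lceil10^4\,4^JM/g\rceil.$$

The ladder has $S$ *sites*. Site $s$ contains

- the *center* $O_s=(3^sT,0)$;
- a *mark* $O_s^\ell=O_s+(0,\ell)$ for each $\ell\in\Lambda$;
- the point $U_s=O_s-(0,g/10)$;
- the points $C_{s,k}=U_s-(0,4^{-k}g/10)$ for $1\le k\le J$.

We add more points for each two sites $i<j$. Put
$$t=|O_iO_j|,\qquad\zeta=\frac{100}{tM},\qquad a_\ell=\Big\lfloor\frac{\sqrt{t^2+\ell^2}-t}{\zeta}\Big\rfloor=\frac{M\ell^2}{200}\pm O(1).$$
Note that $a_\ell<M$. Let $I_0$ consist of $0$, the powers of two up to $M$, and the successive partial sums in the binary expansion of each $a_\ell$. Let $I$ be the set of non-negative integers within distance 2 of $I_0$.

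For $a,b\in I$, add the *window points*
$$P_a=U_i-((a-1)\zeta,0)\ \text{ to site }i,\qquad Q_b=U_j+(b\zeta,0)\ \text{ to site }j.$$
Thus $|P_aQ_b|=t+(a+b-1)\zeta$. Every window point of site $s$ is closer to $U_s$ than $C_{s,J}$ is. Coincident points are identified. The ladder has $\mathrm{poly}(K,S,|\Lambda|,\log\frac1\tau)$ points.

A comparison is *long* if both of its pairs join the same two distinct sites. A map $f$ to $\mathbb R^K$ *respects* the ladder if it satisfies every long comparison, and every triplet inside a site, that holds strictly in the plane. For the rest of this section, fix such an $f$ and write
$$w_s^\ell=f(O_s^\ell)-f(O_s).$$

We first show that the window points stay close together.

**Lemma 6.** For every site $s$ and every $\ell\in\Lambda$, we have $w_s^\ell\ne0$. Moreover, every window point $p$ of site $s$ satisfies $D(p,U_s)\le\|w_s^\ell\|^2/M$.

*Proof.* Drop the index $s$, and let $d_k=D(C_k,U)$. For $k<l$, the triplets anchored at $C_l$ and $C_k$ give
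$$d_l<D(C_k,C_l)<d_k.$$
Suppose that $d_{k+K+1}\ge(1-\kappa)d_k$, where $\kappa=1/(4K+4)$. Consider the Gram matrix of the $K+1$ vectors $f(C_{k+l})-f(C_k)$, $1\le l\le K+1$, divided by $d_k$. It is entrywise within $\kappa$ of $(\mathrm{Id}+\mathbf 1\mathbf 1^\top)/2$, so its least eigenvalue is at least $1/4$. This is impossible in $\mathbb R^K$.

Therefore $d_J\le(1-\kappa)^{4(K+1)m}d_1\le d_1/M$. The triplets anchored at $U$ and $O$ give $D(p,U)\le d_J$ and $d_1<D(U,O)<\|w^\ell\|^2$. ∎

Next we show that inner products between different sites scale as they do in the plane.

**Lemma 7.** For sites $i<j$, let $\xi=\frac8M\min_{\ell\in\Lambda}\|w_i^\ell\|\|w_j^\ell\|$. There is a $\sigma>0$ such that, for all $\ell\in\Lambda$,
$$\frac{\langle w_i^\ell,w_j^\ell\rangle}{\ell^2}=\frac{M\sigma}{200}\pm O\big(m(\sigma+\xi)\big).$$

*Proof.* For $a,b\in I$, define
$$F(a,b)=D(P_a,Q_b)-D(P_0,Q_0),\qquad \alpha(a)=F(a,0),\qquad \beta(b)=F(0,b).$$
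The long comparisons give
$$a+b<a'+b'\ \Longrightarrow\ F(a,b)<F(a',b').\tag{3}$$
In particular, $\alpha$ is increasing, and $\alpha(0)=0$. Expanding the squares and applying Lemma 6 gives
$$|F(a,b)-\alpha(a)-\beta(b)|=2\big|\langle f(P_a)-f(P_0),\,f(Q_b)-f(Q_0)\rangle\big|\le\xi.\tag{4}$$
Let $\sigma=\alpha(M)/M$ and $\rho=\alpha(6)+\xi$. We use (3) and (4) to show that $\alpha$ is nearly linear.

*Step 1: $\rho=O(\sigma+\xi)$.* For $c=2^k-2$ with $3\le k<m$,
$$\alpha(2c+2)>F(c,c+1)\ge\alpha(c)+\beta(c+1)-\xi>2\alpha(c)-\xi.$$
Iterating gives $\alpha(M)\ge2^{m-3}(\alpha(6)-\xi)$. Hence $\rho\le8\sigma+2\xi$.

*Step 2: $\alpha$ is nearly additive.* For $a\in I_0$,
$$\alpha(a+1)<\alpha(a+2)<F(a,3)\le\alpha(a)+\beta(3)+\xi\le\alpha(a)+\rho.\tag{5}$$
For $b\in I_0$, we have $\beta(b)<\alpha(b+1)\le\alpha(b)+\rho$ and $\alpha(b)<F(1,b)\le\beta(b)+\rho$.

If $a,b,a+b\in I_0$, then $F(a,b)<\alpha(a+b+1)$ and $\alpha(a+b)<F(a+1,b)$. By (4) and (5), these imply $|\alpha(a+b)-\alpha(a)-\beta(b)|\le2\rho$. Therefore
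$$|\alpha(a+b)-\alpha(a)-\alpha(b)|\le3\rho.$$

*Step 3: $\alpha$ is nearly linear.* Step 2 gives $|\alpha(2^k)-\frac12\alpha(2^{k+1})|\le\frac32\rho$. Downward induction from $k=m$ gives $|\alpha(2^k)-2^k\sigma|\le3\rho$. Adding up the binary expansion of $a_\ell$, we obtain
$$|\alpha(a_\ell)-a_\ell\sigma|\le6m\rho.$$

To finish, we use the identity
$$2\langle w_i^\ell,w_j^\ell\rangle=D(O_i^\ell,O_j)+D(O_i,O_j^\ell)-D(O_i^\ell,O_j^\ell)-D(O_i,O_j).$$
The first two pairs have planar length $\sqrt{t^2+\ell^2}$, which is strictly between $|P_{a_\ell}Q_0|$ and $|P_{a_\ell+2}Q_0|$. The last two have length $t$, which is strictly between $|P_0Q_0|$ and $|P_2Q_0|$.

The long comparisons and (5) now give $\langle w_i^\ell,w_j^\ell\rangle=\alpha(a_\ell)\pm\rho$. The lemma follows from Steps 1 and 3, the estimate for $a_\ell$, and $\ell\ge\frac12$. ∎

Each site that distorts a ratio of lengths therefore needs a dimension of its own.

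**Theorem 8.** For all $\ell,\ell'\in\Lambda$, at most $K$ sites $s$ satisfy
$$\frac{\|w_s^\ell\|^2}{\ell^2}>(1+\tau)\,\frac{\|w_s^{\ell'}\|^2}{\ell'^2}.\tag{6}$$

*Proof.* Suppose that $K+1$ sites satisfy (6). On these sites, let $\gamma_s=\|w_s^\ell\|/\ell$ and
$$H_{ij}=\frac1{\gamma_i\gamma_j}\left(\frac{\langle w_i^\ell,w_j^\ell\rangle}{\ell^2}-\frac{\langle w_i^{\ell'},w_j^{\ell'}\rangle}{\ell'^2}\right).$$
By (6), $H_{ii}>\tau/2$.

For $i\ne j$, apply Lemma 7, in which $\xi=O(\gamma_i\gamma_j/M)$. By Cauchy–Schwarz,
$$M\sigma/200\le\gamma_i\gamma_j+O(m(\sigma+\xi)).$$
Since $m/M$ is small, this gives $\sigma=O(\gamma_i\gamma_j/M)$. Subtracting the estimates of Lemma 7 for $\ell$ and $\ell'$ then gives $|H_{ij}|=O(m/M)<\tau/(2K)$.

So $H$ is positive definite. The Gram matrix of the vectors $w_s^\ell/(\ell\gamma_s)$ equals $H$ plus another Gram matrix, so it is positive definite too. We have found $K+1$ linearly independent vectors in $\mathbb R^K$, a contradiction. ∎

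## 6 HARDNESS OF ORDINAL EMBEDDING

We now use ladders to measure the bars of a fan. Take $G$ and $\epsilon$ from Theorem 3, and take $r$ and $g$ from Lemma 5. Choose $\eta=L^{-\Theta(1)}$ with a sufficiently large exponent, so that in particular $\eta$ is much smaller than $\epsilon$ and $g$.

To *perturb* a set of points is to move them, one at a time, to nearby rational positions. Each point moves by at most $\tau/10$, and by so little that all strict comparisons within the set survive. In polynomial time, each point can be made to avoid polynomially many given lines and circles.

**Theorem 9.** In time $L^{O(1)}$ one can construct a ranking instance that is planar if $\Phi$ is satisfiable, and has no embedding in $\mathbb R^K$ otherwise.

*Proof.* For each bar, of length $\ell$, take two ladders with $K+1$ sites each. One has $\Lambda=\{\ell+\tau,\,10-\tau\}$, and the other has $\Lambda=\{\ell-\tau,\,10+\tau\}$. Translate the ladders to the right so that all centers are at least 100 apart.

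Perturb the ladder points so that their first coordinates are distinct, and their distances are distinct from each other and from the bar lengths. Add one fan without elbows, translated so that its apex is $(-R,0)$, for a sufficiently large $R=2^{\mathrm{poly}(L)}$.

We claim that the ranking of the distances is the same for every exact realization $h:V\to[-3,3]$, and that it can be computed without $h$. There are three kinds of pairs.

- *Bars and pairs of ladder points.* Their lengths are known. Each distance between ladder points either exceeds 5, or is within $g/3$ of zero or of the flat length of a bar.
- *Other pairs in the fan.* Each has length within $O(\eta)$ of its flat length, which is at most $2.2$. By Lemma 5, that flat length is at least $g$ away from zero and from every other flat length. So it determines the position of the pair in the ranking.
- *Pairs $x_up$, where $u\in V\cup\{o\}$ and $p$ is a ladder point.* These are the longest pairs. If $p_1$ is the first coordinate of $p$, then $|x_up|=R+p_1-r_u\cos(\eta h_u)+O(1/R)$, where $r_o=h_o=0$. Hence $x_up$ and $x_uq$ are ordered as $p_1$ and $q_1$. For $u\ne v$, the pairs $x_up$ and $x_vq$ are ordered as $p_1-r_u$ and $q_1-r_v$. These two numbers differ by at least $g/2$, because $|p_1-q_1|$ is either below $g/3$ or above 50.

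Output the ranking given by these rules. If $\Phi$ is satisfiable, then $h$ exists and the ranking is planar.

Conversely, let $f$ be an embedding in $\mathbb R^K$. It respects every ladder. There is a $c>0$ such that, in all ladders, every vector $w_s^{10-\tau}$ has norm below $10c$ and every vector $w_s^{10+\tau}$ has norm above $10c$.

Consider a bar of length $\ell$. By Theorem 8, its first ladder has a site $s$ with $\|w_s^{\ell+\tau}\|\le c(\ell+O(\tau))$. Likewise, its second ladder has a site $s'$ with $\|w_{s'}^{\ell-\tau}\|\ge c(\ell-O(\tau))$. The ranking places the length of the bar's image between these two norms. By Lemma 4 and Theorem 3, $\Phi$ is satisfiable. ∎

A triplet cannot directly compare a bar with a distant mark. For triplets we therefore put a fan at every site.

**Theorem 10.** For every fixed $\delta>0$, in time polynomial in $L$ one can construct a triplet instance, on $n$ items, with the following properties. If $\Phi$ is satisfiable, the instance is planar. Otherwise, every map to $\mathbb R^K$ violates at least $n^{3-\delta}$ triplets.

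*Proof.* We first force a single violation, and then amplify.

*Construction.* Take one ladder with
$$\Lambda=\{\ell\pm3\tau:\ \ell\text{ is a bar length}\},\qquad S=K|\Lambda|^2+1.$$
Consider each strict long comparison $|ab|<|a'b'|$, where $a,a'$ lie in one site and $b,b'$ in another. Add a *relay* point $z$ with
$$|ab|<|bz|<|za'|<|a'b'|.$$
The triangle $a'bz$ is nearly equilateral, so $z$ exists and is far from every site. The long comparison now follows from three triplets.

Call the ladder points and the relays *fixed*. No center is equidistant from two other centers. Perturb the remaining fixed points so that

- all fixed points have distinct first coordinates;
- no fixed point is equidistant from two others;
- no distance from a center to another fixed point equals some $|r_v|$ or $\ell_{uv}\pm2\tau$.

At each site $s$, place a copy of the fan with elbows. Its apex is $O_s$, and it is rotated by an angle $\phi_s$. Call its points other than the apex *moving*. The total number of points is $n_0=\mathrm{poly}(L,\log\frac1\eta)$.

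*Computing the triplets.* For an absolute constant $C$, each moving point is within $C\eta$ of its rotated flat position, whatever $h$ is. Three kinds of triples $(a;b,c)$ have known strict answers:

- triples of fixed points;
- triples inside one fan, by Lemma 5 and the known lengths in exceptional triples;
- triples in which $a$ is the apex of a fan, one of $b,c$ is a moving point of that fan, and the other is fixed.

We show that, for independent uniform angles, the flat positions are likely to determine all remaining answers. We use the fact that, for $B>0$ and uniform $\phi$,
$$\Pr\big[\,|A+B\cos(\phi-\phi_0)|\le\nu B\,\big]=O(\sqrt\nu).\tag{7}$$

Suppose that only the anchor $a$ is moving. The answer is determined unless the flat position of $a$ is within $C\eta$ of the bisector of $b$ and $c$. By (7), this has probability $O(\sqrt\eta)$.

In every other remaining triple, after possibly swapping $b$ and $c$, the point $b$ is moving in some fan $s$, and $a\ne O_s$. Put the origin at $O_s$ and condition on the other angles. In flat position,
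$$|ab|^2-|ac|^2=A+B\cos(\phi_s-\phi_0),$$
where $B$ and an auxiliary quantity $R$ are as follows.

| Case | $B$ | $R$ |
|---|---|---|
| $a$ is moving in fan $s$; $c$ is outside it | $2\lVert a\rVert\lVert c\rVert$ | $\lVert c\rVert$ |
| $a$ is outside fan $s$; $c$ is not one of its moving points | $2\lVert a\rVert\lVert b\rVert$ | $\lVert a\rVert$ |
| $a$ is outside fan $s$; $c$ is one of its moving points | $2\lVert a\rVert\lVert b-c\rVert$ | $\lVert a\rVert$ |

Every point outside fan $s$ is at distance at least $g/20$ from $O_s$. So in each case $R\ge g/20$, $B\ge2gR$ and $|ab|\le R+5$.

The answer is determined unless $\big||ab|-|ac|\big|\le4C\eta$ in flat position. That event implies
$$\big||ab|^2-|ac|^2\big|=O(\eta R/g)=O(\eta B/g^2).$$
By (7), it has probability $O(\sqrt\eta/g)$.

We also require the flat first coordinate of each moving point to differ by more than $2C\eta$ from that of every other point. Each such difference has the form in (7) with $B\ge g$. So each requirement fails with probability $O(\sqrt\eta/g)$.

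The total failure probability is $O(n_0^3\sqrt\eta/g)$. Since $n_0$ is polylogarithmic in $1/\eta$, our choice of $\eta$ makes this less than $1/2$.

The angles can be found deterministically. Each failure event involves at most three angles, and the set in (7) consists of at most two arcs. The bound therefore holds for 3-wise independent angles drawn from polynomially many nearly equispaced rational points of the circle. We enumerate this sample space and take angles for which nothing fails.

This defines a triplet instance, and a strict left-to-right order of its items, without reference to $h$. If $\Phi$ is satisfiable, both are realized by one configuration in the plane.

*Soundness.* Let $f$ be an embedding of this instance in $\mathbb R^K$. Because of the relays, $f$ respects the ladder. By Theorem 8 and the choice of $S$, there is a site $s$ at which (6) fails for all $\ell,\ell'$. At this site, $\|w_s^\ell\|=c\ell(1\pm\tau)$ for all $\ell\in\Lambda$, with a common $c>0$.

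Consider the fan with apex $o=O_s$. The triplets anchored at $o$ place $\|f(x_v)-f(o)\|$ between $\|w_s^{|r_v|-3\tau}\|$ and $\|w_s^{|r_v|+3\tau}\|$. For an edge $uv$ with $v\in V^+$, three triplets give
$$D(x_u,x_v)<D(x_v,z_{uv})<D(z_{uv},o)<\|w_s^{\ell_{uv}+3\tau}\|^2.$$
The chain through $z_{vu}$ similarly gives $D(x_u,x_v)>\|w_s^{\ell_{uv}-3\tau}\|^2$. By Lemma 4 and Theorem 3, $\Phi$ is satisfiable.

*Amplification.* Let $W=n_0^{\lceil3/\delta\rceil}$. Replace each point $p$ by the $W$ copies $p+(3^j\omega,0)$, $1\le j\le W$. For sufficiently small $\omega>0$, all triplets are strict and are given by the following rules.

- Copies of three different points inherit the old answer.
- A copy of $p$ is closer to another copy of $p$ than to a copy of any other point.
- A copy of $p$ orders the copies of $q\ne p$ by their indices, in the direction determined by whether $q$ is left or right of $p$.
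- Three copies of one point are compared as the numbers $3^j$ are.

These rules define an instance on $n=Wn_0$ items, and it is planar if $\Phi$ is satisfiable.

If $\Phi$ is unsatisfiable, fix any map to $\mathbb R^K$ and select one uniformly random copy of each point. The selected copies always contain a violated triplet. Each triplet is selected with probability at most $W^{-3}$. Hence at least $W^3=n^3/n_0^3\ge n^{3-\delta}$ triplets are violated. ∎

It remains to choose $d$.

**Theorem 11.** Fix $\delta\in(0,1)$. Each version of Problem 2

- (i) is NP-hard for every constant $K\ge2$;
- (ii) has no polynomial-time algorithm for $K=\lfloor2^{(\log n)^{1-\delta}}\rfloor$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$;
- (iii) has no polynomial-time algorithm for any $K=n^{o(1)}$, unless ETH fails.

*Proof.* Theorems 9 and 10 produce instances of size polynomial in $L$. They reduce 3-SAT to Problem 2 whenever $K(n)<2^d$.

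For (i), take $d$ constant, so that $L$ is polynomial in $N$.

For (ii), take $d=\lceil(\log N)^{1/\delta}\rceil$. Then $L$ is quasi-polynomial in $N$, and $\log n$ is at most a constant times $d^{1+\delta}$. So $(\log n)^{1-\delta}<d$ for large $N$.

For (iii), take $d=\lfloor cN\rfloor$ for a small constant $c>0$. For large $N$ we have $L\le2^{(H_2(2c)+2c)N}$, where $H_2$ is the binary entropy. Also $K(n)=2^{o(N)}<2^d$. A polynomial-time algorithm would thus solve 3-SAT in time $2^{c'(H_2(2c)+2c)N}$, with $c'$ independent of $c$. Since $c$ can be arbitrarily small, ETH would fail. ∎

Violations can be counted in polynomial time, so the same bounds apply to algorithms that search for an embedding. Three consequences follow.

- Unless P = NP, the minimum number of violated triplets in a fixed dimension $k\ge2$ has no polynomial-time multiplicative approximation.
- Unless P = NP, the least dimension of an embedding has no polynomial-time constant-factor approximation.
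- Unless NP = RP, no polynomial-time learner achieves error $n^{-\delta}$ with a constant-dimensional representation. This holds for noiseless planar data, under the uniform distribution on triplets, even if the learner may query any triplet.

## 7 CONCLUSIONS

We showed that complete and noiseless data does not make ordinal embedding tractable, even when planar data may be represented in $n^{o(1)}$ dimensions. Our reductions leave open whether dimension $n^{c}$ is achievable in polynomial time for some fixed $c<1$. They also use point sets in which the ratio of the largest to the smallest distance can be exponential. It would be interesting to know whether the same dimension gap holds when this ratio is polynomial.
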